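# A Short Proof of Subsequential Convergence for Inexact Alternate Minimization in Coercive Problems with ℓ₀ Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of a coercive, continuously differentiable function plus an ℓ₀ penalty on one of two blocks of variables. Lapucci and Sortino studied the method that alternates an Armijo gradient step in the unpenalized block with exact minimization in the penalized one. They proved that its iterates have cluster points, all satisfying first-order optimality conditions. We give a short, self-contained proof under the same assumptions. Fixing one trial step at the cluster point replaces the line-search convergence lemma, and rescaling one coordinate replaces the analysis of supports. Not even the mean value theorem is needed.

**Keywords** Sparse optimization · Alternate minimization · Armijo rule · Optimality conditions

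**Mathematics Subject Classification (2020)** 90C26 · 90C30

## 1 Introduction

This note concerns the problem

$$
\min_{x\in\mathbb R^n,\ y\in\mathbb R^m} F(x,y):=f(x,y)+\eta\|y\|_0, \tag{1}
$$

where $f$ is continuously differentiable and bounded below, $\eta\ge 0$, and $\|y\|_0$ counts the nonzero entries of $y$. The subproblems of the Penalty Decomposition method of Lu and Zhang [1] are a typical source of such problems. There, minimization in $y$ is easy, while global minimization in $x$ may be out of reach.

Lapucci and Sortino [2, Proposition 1] showed that, for coercive $f$, one Armijo step in $x$ per iteration suffices to make every cluster point stationary. Their proof, the only one of this result known to us, rests on two auxiliary facts.

The first is a convergence lemma for the Armijo rule [2, Lemma 2], quoted from the standard theory [3]. Kanzow and Lapucci write out its proof in a closely related setting [4, Lemma 4.4]. Arguing by contradiction, one shows that the step sizes vanish, applies the mean value theorem to the last rejected steps, and passes to the limit at the intermediate points. The second fact is the optimality condition for the $y$-subproblem, which is carried to the limit by comparing the supports of the iterates with that of the cluster point.

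Our proof does without both. For the $x$ block, we choose a single step that passes the Armijo test strictly at the cluster point, so that it also passes at nearby iterates. For the $y$ block, we rescale a coordinate and obtain an equation that is preserved in the limit, whatever the supports are.

These ideas have classical antecedents. Excluding a cluster point through a locally uniform decrease of the objective is Polak's principle [5]. Truong and Nguyen [6] use the fact that Armijo steps are bounded away from zero on compact sets without critical points. Closest to our argument, Fliege and Svaiter [7] pass to the limit in the Armijo test at a fixed trial step, in order to treat the case of vanishing step sizes in multiobjective descent. Multiplying partial derivatives by the corresponding variables is familiar from the optimality conditions for $\ell_p$ penalties [8]. Our contribution is only to reduce these ideas to a direct proof for problem (1), with no uniform estimate on a compact set and no case distinction on the step sizes.

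Section 2 recalls the algorithm and Sect. 3 contains the proof. Section 4 records the consequence used in applications, and Sect. 5 concludes.

## 2 Inexact Alternate Minimization

We write $z=(x,y)$, $z^k=(x^k,y^k)$ and $g=\nabla_x f$. The *Armijo margin* of a step $t>0$ at $z$ is

$$
M_t(z):=f(x,y)-f\big(x-t\,g(z),\,y\big)-\gamma t\|g(z)\|^2 .
$$

Thus $t$ passes the Armijo test at $z$ exactly when $M_t(z)\ge0$. In this notation, the method of [2] reads as follows.

> **Algorithm 1** Inexact Alternate Minimization
>
> **Input:** $z^0\in\mathbb R^n\times\mathbb R^m$ and $\beta,\gamma\in(0,1)$. For $k=0,1,\dots$:
>
> 1. Let $\alpha^k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with $M_t(z^k)\ge0$.
> 2. Set $x^{k+1}=x^k-\alpha^k g(z^k)$.
> 3. Choose $y^{k+1}\in\arg\min_y F(x^{k+1},y)$.

## 3 Convergence Analysis

The first-order conditions of [2] require that $\nabla_x f$ vanish and that $\partial f/\partial y_i$ vanish whenever $y_i\neq0$. Equivalently,

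$$
g(z)=0,\qquad y_i\,\frac{\partial f}{\partial y_i}(z)=0\quad\text{for } i=1,\dots,m. \tag{2}
$$

We work under the same hypothesis as [2]. In particular, we assume neither convexity nor Lipschitz continuity of the gradient.

**Assumption 1** The function $f$ is coercive: $f(z)\to\infty$ as $\|z\|\to\infty$.

For each fixed $z$, the definition of the derivative gives

$$
M_t(z)=(1-\gamma)\,t\,\|g(z)\|^2+o(t)\qquad\text{as } t\downarrow0. \tag{3}
$$

Step 1 is therefore well defined: all small steps pass the test if $g(z)\ne0$, and $M_t(z)=0$ for every $t$ if $g(z)=0$. Step 3 is well defined because $F(x,\cdot)$ is lower semicontinuous and coercive.

**Proposition 1** (Lapucci and Sortino [2]) *Under Assumption 1, every sequence $\{z^k\}$ generated by Algorithm 1 for problem (1) has cluster points, and all of them satisfy (2).*

*Proof* Step 3 and the Armijo test give

$$
F(z^{k+1})\le F(x^{k+1},y^k)\le F(z^k)-\gamma\alpha^k\|g(z^k)\|^2. \tag{4}
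$$

Since $F$ is bounded below, $\alpha^k\|g(z^k)\|^2\to0$. Since $f(z^k)\le F(z^k)\le F(z^0)$ and $f$ is coercive, $\{z^k\}$ is bounded and has cluster points. Let $\bar z$ be any of them, with $z^k\to\bar z$ along an infinite index set $K$.

Suppose that $g(\bar z)\neq0$. By (3), we can fix $t=\beta^j$ with $M_t(\bar z)>0$. The function $M_t$ is continuous, because $f$ and $g$ are. For all large $k\in K$ we thus have $M_t(z^k)>0$, and so $\alpha^k\ge t$ by Step 1. Along $K$, this gives $\alpha^k\|g(z^k)\|^2\ge t\|g(z^k)\|^2\to t\|g(\bar z)\|^2>0$, a contradiction. Hence $g(\bar z)=0$.

Now fix $i$ and $k\ge1$, and let $y(s)$ be $y^k$ with its $i$-th entry multiplied by $s\in\mathbb R$. Since $y^k$ minimizes $F(x^k,\cdot)$ and $\|y(s)\|_0\le\|y^k\|_0$, the function $s\mapsto f(x^k,y(s))$ has a minimum at $s=1$. Its derivative there is zero, that is,

$$
y_i^k\,\frac{\partial f}{\partial y_i}(z^k)=0.
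$$

Taking the limit along $K$ gives the second condition in (2) at $\bar z$. □

**Remark 1** It is noted without proof in [2] that gradient-related directions and additional descent steps may be used. The same argument covers these variants.

Let $g(z^k)^\top d^k<0$ when $g(z^k)\neq0$, and let $d^k=0$ otherwise. Assume that, along every subsequence of iterates converging to a point where $g\ne0$, the directions are bounded and $\limsup g(z^k)^\top d^k<0$. In Step 1, use the margin

$$
M_t(z,d):=f(x,y)-f(x+td,y)+\gamma t\,g(z)^\top d
$$

at $(z^k,d^k)$. In Step 2, accept any $x^{k+1}$ with $f(x^{k+1},y^k)\le f(x^k+\alpha^kd^k,y^k)$.

Then (4) holds with $|g(z^k)^\top d^k|$ in place of $\|g(z^k)\|^2$, so the iterates are bounded and $\alpha^k|g(z^k)^\top d^k|\to0$. If $g(\bar z)\ne0$, shrink $K$ so that $d^k\to\bar d$, where necessarily $g(\bar z)^\top\bar d<0$. Since $M_t(\bar z,\bar d)=(1-\gamma)t|g(\bar z)^\top\bar d|+o(t)$, some $t=\beta^j$ has a positive margin at $(\bar z,\bar d)$. Continuity gives $\alpha^k\ge t$ for large $k\in K$, and the same contradiction follows. The argument for $y$ is unchanged.

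## 4 Applications

The applications in [2], namely Penalty Decomposition and sparse radial basis function regression, stop Algorithm 1 at an index $k\ge1$ where

$$
\|\nabla_x f(x^k,y^k)\|\le\epsilon,\qquad y^k\in\arg\min_y F(x^k,y), \tag{5}
$$

for a given tolerance $\epsilon>0$.

Whenever the smooth part $f$ is continuously differentiable and coercive, (5) holds for all large $k$. Indeed, the second condition is Step 3. If the first failed infinitely often, the corresponding iterates would have a cluster point $\bar z$ with $\|g(\bar z)\|\ge\epsilon$, contrary to Proposition 1. This recovers the finite termination property used in [2, Sect. 4.1]. For numerical experiments, see [2, Sect. 5].

## 5 Conclusions

We have reproved the theorem of Lapucci and Sortino for coercive, continuously differentiable $f$, with the algorithm and the conclusion unchanged. Besides the descent inequality, the proof needs two observations: a strict Armijo inequality for a fixed step persists at nearby points, and rescaling a coordinate never increases the ℓ₀ penalty.
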